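\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,amsthm,a4wide}
\renewcommand{\P}{{\mathbb{P}}}
\newcommand{\tO}{\widetilde{O}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{On repeated values among the central probabilities of sums of
independent Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be a sum of $n$ independent Rademacher random variables. Van Zuijlen
described the oscillation of the sequence $P_n=\P\{|S_n|\le\sqrt n\}$ and showed
that it never falls below $1/2$. We ask whether it ever takes the same value
twice, and prove that it does not: $P_1,P_2,P_3,\dots$ are pairwise distinct.

We also show that if $n$ is sufficiently large, $1\le m\le n^{0.53}$ and $n+m$ is
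odd, then $\P\{|S_n|<m\}$ differs from every probability $\P\{|S_{n'}|\le x\}$
with $n'\ne n$. Hence, for each $\alpha>0$, all but finitely many of the
$p$-values of the two-sided sign test that lie in $[\alpha,1)$ determine the
sample size. Some restriction on $m$ is needed, since the Hamming codes give
infinitely many repeated values in the extreme tails. The proofs combine a
$2$-adic estimate with integrality arguments applied to the Edgeworth expansion.
\end{abstract}

\section{Introduction and results}

Let $S_n=\epsilon_1+\dots+\epsilon_n$, where the $\epsilon_i$ are independent and
equal to $\pm1$ with probability $1/2$ each, and put
$$P_n:=\P\{|S_n|\le\sqrt n\}.$$
Van Zuijlen \cite{Z} located the smallest and the largest $P_n$ in each block
$k^2-1\le n\le(k+1)^2-2$ and deduced that $P_n\ge1/2$. This is the case of equal
weights in Tomaszewski's conjecture, which has since been proved by Keller and
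Klein \cite{KK}. Hendriks and van Zuijlen \cite{HZ} extended the description of
the block minima to $\xi\le1$ standard deviations.

These papers compare the extreme terms of different blocks. The remaining terms
pass back and forth over the same range, and terms from different blocks can come
very close. For example,
$$P_{46}=0.69800\ldots,\qquad P_{76}=0.69812\ldots,\qquad P_{15}=0.69824\ldots.$$
Can two terms be equal? More generally, can $n$ be recovered from the exact value
of $\P\{|S_n|\le x\}$?

Call a pair of integers $(n,m)$ \emph{admissible} if $1\le m<n$ and $n+m$ is odd,
and for such a pair write
\begin{equation}\label{W}
W(n,m):=\P\{|S_n|<m\}=2^{-n}\sum_{i=(n-m+1)/2}^{(n+m-1)/2}\binom ni .
\end{equation}
The sum consists of the $m$ middle entries of row $n$ of Pascal's triangle. Every
probability $\P\{|S_n|\le x\}$ other than $0$ and $1$ equals $W(n,m)$ for exactly
one admissible $m$. So we are asking for the repeated values of $W$. We have not
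found this question in the literature, but it has two well-known relatives.
\begin{itemize}
\item[i)] Golay \cite{G} asked when $\sum_{i\le r}\binom ni$ is a power of $2$; a
computer search is reported in \cite{C}. Since $W(l,l-1)=1-2^{1-l}$, each solution
with $1\le r<(n-1)/2$ gives a repeated value. The parameters of the Hamming codes
give
\begin{equation}\label{ham}
W(2^q-1,\,2^q-4)=W(2^q-q-1,\,2^q-q-2),\qquad q\ge3,
\end{equation}
and Golay's two further solutions give $W(23,16)=W(12,11)$ and
$W(90,85)=W(78,77)$.
\item[ii)] Singmaster \cite{S} asked how often an integer can occur as a single
binomial coefficient. Matom\"aki, Radziwi\l\l, Shao, Tao and Ter\"av\"ainen
\cite{M} proved that, for fixed $\eta>0$, a sufficiently large integer occurs at
most twice as $\binom ni$ with $\exp(\log^{2/3+\eta}n)\le i\le n/2$. Their proof
uses the prime factorization of $\binom ni$, and no such formula is available for
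the sums (\ref{W}).
\end{itemize}

Our first theorem answers the question about $P_n$ for all $n$.

\begin{thm}\label{thm1}
The numbers $P_1,P_2,P_3,\dots$ are pairwise distinct.
\end{thm}

The second reaches up to $n^{0.03}$ standard deviations, for large $n$. It places
no size restriction on the competing pair.

\begin{thm}\label{thm2}
There is a constant $n_0$ with the following property. If $(n,m)$ is admissible,
$n\ge n_0$ and $m\le n^{0.53}$, then $W(n',m')\ne W(n,m)$ for every other
admissible pair $(n',m')$.
\end{thm}

When $|S_n|=m+1\ge2$ is observed, the two-sided sign test has $p$-value
$1-W(n,m)$.

\begin{cor}\label{cor}
\begin{itemize}
\item[i)] For each $a>0$ there are only finitely many pairs $n<n'$ with
$\P\{|S_n|\le a\sqrt n\}=\P\{|S_{n'}|\le a\sqrt{n'}\}$.
\item[ii)] For each $\alpha>0$, all but finitely many of the $p$-values in
$[\alpha,1)$ of the two-sided sign test determine both $n$ and $|S_n|$.
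\end{itemize}
\end{cor}

\begin{rem}
The exceptions in the corollary do occur. For $q=3$, (\ref{ham}) reads
$$P_4=\P\{|S_4|\le2\}=\tfrac78=\P\{|S_7|\le3\}.$$
Thus Theorem \ref{thm1} becomes false if one standard deviation is replaced by
$3/\sqrt7\approx1.134$ standard deviations. We have not computed $n_0$ or
optimized the exponent $0.53$, and we do not know whether $W$ has repeated values
other than those of Hamming and Golay listed above.
\end{rem}

\begin{rem}
The overall plan is borrowed from \cite{M}. A divisibility argument shows that two
pairs with the same value are close to each other. The level curve through them is
then studied analytically, as Kane \cite{K} did for Singmaster's problem. Here the
prime $2$ suffices for the first step. In the second step we must rule out
\emph{two} lattice points on a curve, which convexity cannot do. Instead we build
integers that are forced to vanish, in the spirit of Runge's method \cite{R}. In
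Theorem \ref{thm2} this produces a rational root of the polynomial $4w^2+11w-93$,
which comes from the Cornish--Fisher expansion \cite{CF} and has no such root.
\end{rem}

\section{Proof of the Theorems}

We use three lemmas, each stated where it is first needed and proved in Section 3.
The standard normal distribution function and density are $\Phi$ and $\varphi$.
For two admissible pairs we always write
$$D=n'-n,\qquad s=m'-m,\qquad M=m+m'.$$

\begin{lem}\label{lem1}
Let $(n,m)$ and $(n',m')$ be different admissible pairs with $n\le n'$ and
$W(n,m)=W(n',m')$. Then $D\ge1$, $s\ge1$ and
$$2^D\le n'm'V,$$
where $V$ is the odd part of $t(t-1)\cdots(t-h+1)$, with $t=(n'+m'-1)/2$ and
$h=\lfloor(m'-1)/2\rfloor$. (An empty product is $1$.)
\end{lem}

The sets
$$E_m:=\{(m-1)^2,\ (m-1)^2+2,\ \dots,\ (m+1)^2-2\}
=\{m^2+j:\ j\text{ odd},\ |j|\le2m-1\},$$
$m=1,2,\dots$, partition the non-negative integers. If $n\in E_m$ and $n\ge2$,
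then $(n,m)$ is admissible and $P_n=W(n,m)$. Table \ref{tab} gives these values
for $m\le9$, as obtained from (\ref{W}). Its $88$ entries are all different.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|ccccccccc|}
\hline $m$ & \multicolumn{9}{c|}{$\lfloor10^4P_n\rfloor$ for $n\in E_m$, $n\ge2$,
in order of increasing $n$}\\
\hline 1&5000&&&&&&&&\\
\hline 2&7500&6250&5468&&&&&&\\
\hline 3&8750&7812&7109&6562&6123&5760&&&\\
\hline 4&8203&7734&7331&6982&6676&6407&6166&5951&\\
\hline 5&7898&7621&7368&7137&6925&6730&6550&6384&6229\\
        &6084&&&&&&&&\\
\hline 6&7704&7522&7350&7189&7037&6894&6759&6632&6511\\
        &6396&6287&6183&&&&&&\\
\hline 7&7570&7441&7318&7200&7087&6980&6876&6777&6682\\
        &6591&6503&6418&6337&6258&&&&\\
\hline 8&7471&7375&7283&7193&7107&7024&6943&6864&6789\\
        &6715&6644&6575&6508&6443&6379&6318&&\\
\hline 9&7395&7321&7250&7180&7112&7045&6981&6918&6856\\
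        &6797&6738&6681&6626&6571&6518&6466&6416&6366\\
\hline
\end{tabular}
\caption{The values of $P_n$ on $E_1,\dots,E_9$}\label{tab}
\end{center}
\end{table}

For larger $m$ we express $P_n$ through the variance of a normal law that gives
the same mass to $[-1,1]$. Let $\Psi(x):=2\Phi(x^{-1/2})-1$, a strictly decreasing
function of $x>0$.

\begin{lem}\label{lem2}
Let $m\ge7$ and $n=m^2+j\in E_m$, and define $x_n$ by $P_n=\Psi(x_n)$. Then
$$x_n=\frac n{m^2}+\frac j{6m^2n}+\frac{\theta_n}{6m^4}
\qquad\text{with}\quad-1\le\theta_n\le4.$$
In particular $|x_n-n/m^2|<m^{-3}$.
\end{lem}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
We have $P_1=1$ and $P_n<1$ for $n\ge2$. Suppose that $P_n=P_{n'}$ with
$2\le n<n'$, $n\in E_m$ and $n'\in E_{m'}$. Write $k=m'$, so that $M=2k-s$. Lemma
\ref{lem1} gives $m<k$, and Table \ref{tab} then gives $k\ge10$.

\medskip
\emph{Step 1: $s$ is small.} In Lemma \ref{lem1} we have $n'k<(k+\frac32)^3$ and
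$t\le\frac12(k^2+3k-2)<\frac12(k+\frac32)^2$. Hence
$$D\le B(k):=(k+2)\log_2\big(k+\tfrac32\big)-\tfrac12(k-1).$$
The function $B$ is convex, with $B(10)<38$ and $B(50)<278$. Also
$B(k)-k\log_2k\le2\log_2(k+\frac32)+2.2-\frac12(k-1)$, which is negative for
$k>50$. Therefore
\begin{equation}\label{up}
D<6k-22\quad(10\le k\le50),\qquad\qquad D<k\log_2k\quad(k>50).
\end{equation}

If $m\le6$, then $n\le47$ and $D\ge(k-1)^2-47$. For $k\ge11$ this contradicts
(\ref{up}). For $k=10$ it gives $D\ge34$, whereas Lemma \ref{lem1} gives
$2^D\le119\cdot10\cdot64^4/8<2^{32}$.

So $m\ge7$, and Lemma \ref{lem2} applies to both $n$ and $n'$. From $x_n=x_{n'}$
we get $n<n'm^2/k^2+1$. Since $n'\ge(k-1)^2$, it follows that
\begin{equation}\label{low}
D>(1-2/k)\,s(2k-s)-1.
\end{equation}
For $3\le s<k$ the right-hand side exceeds $6k-22$. Thus $s\le2$ when $k\le50$.

When $k>50$, (\ref{up}) and (\ref{low}) give $0.96\,sM<k\log_2k+1$. As $M>k$, we
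have $0.96\,s<\log_2k+0.02$, and so $s\le k/8$. Then $M\ge15k/8$, which improves
the bound to $1.8\,s<\log_2k+0.02$. In particular $k>3^s$. We have shown that
\begin{equation}\label{cases}
\text{either }s\le2\text{ and }M\ge18,\qquad
\text{or }s\ge3\text{ and }2M>3.75\max(50,3^s),
\end{equation}
and that $k/m\le5/4$ in both cases.

\medskip
\emph{Step 2: an integer that is too small.} Write $n=m^2+j$ and $n'=k^2+j'$, and
put
$$\delta=j'-j,\qquad Y=nk^2-n'm^2=jk^2-j'm^2.$$
The integers $\delta$ and $j+j'$ are even, and we have the identities
\begin{equation}\label{id}
Y+\delta k^2=j'sM,\qquad\qquad 4Y+\delta s^2=M\big(2s(j+j')-\delta M\big).
\end{equation}
Multiply the equation $x_n=x_{n'}$ by $6m^2k^2$. Using $j/n-j'/n'=Y/(nn')$ and the
first identity in (\ref{id}), we obtain
$$\Big(6+\frac{k^2}{nn'}+\frac1{n'}\Big)Y+\frac{k^2}{n'}\,\delta
=\theta_{n'}\frac{m^2}{k^2}-\theta_n\frac{k^2}{m^2}.$$
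Here $k^2/n'<1.25$, and the right-hand side has modulus at most
$4\cdot\frac{25}{16}+1$. Hence
\begin{equation}\label{Y}
6|Y|\le1.25\,|\delta|+7.25 .
\end{equation}

If $\delta=0$, then $|Y|=|j'|sM\ge M$ because $j'$ is odd, and this contradicts
(\ref{Y}). So $|\delta|\ge2$, and (\ref{Y}) gives $|Y|<|\delta|$. The first
identity in (\ref{id}) now yields
$$|\delta|(k^2-1)<|j'|sM\le s(2k-1)^2<4s(k^2-1),$$
so that $|\delta|\le4s-2$.

Consider $I=4Y+\delta s^2$. For $s\ge2$ it is non-zero because $|Y|<|\delta|$. For
$s=1$ it is non-zero because $\delta=\pm2$. Thus
$$0<|I|<(4s-2)(s^2+4).$$
By the second identity in (\ref{id}), $I$ is a multiple of $2M$. If $s=2$, then
$M$ is even and $I$ is a multiple of $4M$. For $s=1,2,3$ the upper bound on $|I|$
is $10$, $48$, $130$, while (\ref{cases}) gives $|I|\ge36$, $72$, $187$
respectively. For $s\ge4$ we have $(4s-2)(s^2+4)<3.75\cdot3^s<2M$. Every case is
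contradictory. \qed

\bigskip
For Theorem \ref{thm2} we need the level curves of $W$ to higher order, but
without numerical constants. We write $\tO(F)$ for $O(F\log^Cn)$, where $C$ and
the implied constant are absolute. Put
$$g(w):=4w^2+11w-93 .$$

\begin{lem}\label{lem3}
Let $(n,m)$ be admissible with $m\le2n^{0.53}$, and define $w>0$ by
$W(n,m)=2\Phi(\sqrt w)-1$. The following hold as $n\to\infty$, uniformly in $m$.
\begin{itemize}
\item[i)] $m=\sqrt{nw}+O(n^{-0.4})$.
\item[ii)] There is a fixed polynomial $g_1$ of degree at most $5$ such that, for
$m\ge\sqrt n/\log n$,
$$n=\frac{m^2}w+\frac{w-1}6+\frac{w\,g(w)}{360\,m^2}+\frac{w^2g_1(w)}{m^4}
+\tO\Big(\frac{w^7}{n^3}\Big).$$
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Theorem \ref{thm2}.}
Suppose that there are counterexamples with arbitrarily large $n$. All limits
below are taken along a sequence of them. We relabel the two pairs so that $n<n'$
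and $m<m'$, as Lemma \ref{lem1} allows. Write their common value as
$W=2\Phi(\sqrt w)-1$.

\medskip
\emph{Step 1: the pairs are close.} We claim that $m'\le\sqrt2\,(n')^{0.53}$. This
is clear if $(n',m')$ is the pair that satisfies the hypothesis of the theorem. If
$(n,m)$ is that pair, then $\sqrt w\le n^{0.03}+1$ by Lemma \ref{lem3} i). With
Hoeffding's inequality we get, for large $n$,
$$2\exp(-n^{0.06})\le2\varphi(\sqrt w+1)\le1-W\le2\exp\big(-(m')^2/(2n')\big),$$
and the claim follows.

Lemma \ref{lem1} gives $D=O(m'\log n')$. Hence $n\sim n'$, and Lemma \ref{lem3}
applies to both pairs with the same $w$. Part i) gives $M\asymp\sqrt{nw}$ and
$s=\sqrt w\,D/(\sqrt n+\sqrt{n'})+o(1)$. Consequently
\begin{equation}\label{size}
w=O(n^{0.06}),\qquad M^2\asymp nw,\qquad D=\tO(\sqrt{nw}),\qquad
1\le s=O(w\log n).
\end{equation}
The last estimate shows that $1/w=O(\log n)$. So part ii) of the lemma also
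applies to both pairs, and inside $\tO$ a lower power of $w$ is absorbed by a
higher one.

\medskip
\emph{Step 2: eliminating $w$.} Put $\gamma=wg(w)/360=\tO(w^3)$. Since $m$ and
$m'$ equal $(M\mp s)/2$ and $s/M\to0$, we have
$$\frac1{(m')^2}-\frac1{m^2}=-\frac{16s}{M^3}+O\Big(\frac{s^3}{M^5}\Big),\qquad
\frac1{(m')^2}+\frac1{m^2}=\frac8{M^2}+O\Big(\frac{s^2}{M^4}\Big),$$
and $(m')^{-4}-m^{-4}=O(s/M^5)$. The difference and the sum of the two expansions
therefore give
\begin{align}
\frac{DM}s&=\frac{M^2}w-\frac{16\gamma}{M^2}+\tO\Big(\frac{w^5}{n^2}\Big),
\label{diff}\\
n+n'&=\frac{M^2+s^2}{2w}+\frac{w-1}3+\frac{8\gamma}{M^2}
+\tO\Big(\frac{w^5}{n^2}\Big).\label{sum}
\end{align}
Indeed, the errors that arise are $w^3s^2/M^4$, $w^7/M^4$ and $Mw^7/n^3$, and each
is $\tO(w^5/n^2)$ by (\ref{size}).

Define the rational numbers
$$u=\frac{sM}D,\qquad\qquad J=n+n'+\frac13-\frac{DM}{2s}.$$
Dividing (\ref{diff}) by $M^2$ gives $1/u-1/w=\tO(w/n^2)$, so $u\sim w$ and
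$u-w=\tO(w^3/n^2)$. Subtract half of (\ref{diff}) from (\ref{sum}) and replace $w$
by $u$, which costs $\tO(w^3/n^2)$. The result is
\begin{equation}\label{J}
J=\frac{s^2}{2u}+\frac u3+\frac{2u\,g(u)}{45M^2}+\tO\Big(\frac{w^5}{n^2}\Big).
\end{equation}
In particular $J>0$ and $J=\tO(w)$. Thus $A:=6sJ$ is a positive integer of size
$\tO(w^2)$.

\medskip
\emph{Step 3: two integers that vanish.} Put
\begin{equation}\label{K}
K=\frac{M^2}u\Big(J-\frac{s^2}{2u}-\frac u3\Big)
=\frac{ADM}{6s^2}-\frac{D^2}2-\frac{M^2}3 .
\end{equation}
Then $6s^2K$ is an integer, and by (\ref{J})
$$K=\tfrac2{45}\,g(u)+\tO(w^5/n)=\tO(w^2).$$
The definition of $K$ can be written as $u^2=3Ju-\frac32s^2-3u^2K/M^2$. Hence
\begin{equation}\label{T}
T:=(12J+11)u-6s^2-93-\tfrac{45}2K=g(u)-\tfrac{45}2K+\frac{12u^2K}{M^2}
=\tO\Big(\frac{w^5}n\Big).
\end{equation}
Since $(12J+11)u=(2A+11s)M/D$, the number $4s^2DT$ is an integer. By (\ref{size})
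it is $\tO(w^{15/2}n^{-1/2})=\tO(n^{-0.05})$. So $T=0$ for large $n$.

Multiplying the equation $T=0$ by $4s^2$, we see that $Qu$ is an integer, where
$Q=4s(2A+11s)$ is a positive integer of size $\tO(w^3)$. It follows that
$$Q^2\,(Au-3s^3-2su^2)=\frac{6sQ^2u^2K}{M^2}$$
is an integer too. It is $\tO(w^{10}/n)=\tO(n^{-0.4})$, so $K=0$ for large $n$.

With $T=K=0$, the exact identity in (\ref{T}) becomes $g(u)=0$. But $u$ is
rational, and the discriminant of $g$ is $1609$, which lies strictly between
$40^2$ and $41^2$. This contradiction proves the theorem. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
For large $n'$ we have $\P\{|S_{n'}|\le a\sqrt{n'}\}=W(n',m')$ with
$m'\le a\sqrt{n'}+1\le(n')^{0.53}$, so i) follows from Theorem \ref{thm2}. If
$1-W(n,m)\ge\alpha$, then $m\le\sqrt{n/\alpha}$ by Chebyshev's inequality. All but
finitely many such pairs satisfy the hypothesis of Theorem \ref{thm2}, which gives
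ii). \qed

\section{Proof of the Lemmas}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
Since $S_n\ne m$ by parity, the reflection principle gives
$$W(n,m)=\P\{\max_{i\le n}S_i<m\}.$$
Suppose that $m'\le m$. Then the event belonging to $(n',m')$ is contained in the
one belonging to $(n,m)$, and the inclusion is strict. For $m'<m$ this is shown by
a path whose maximum up to time $n$ is $m'$, and for $m'=m$ by a path that first
reaches $m$ at time $n+1$. Hence $m'>m$. The same argument with the pairs
interchanged excludes $n'=n$.

Let $X=2^{n'}W(n',m')$. As $X=2^D\cdot2^nW(n,m)$, it is divisible by $2^D$. Put
$\nu=\lceil n'/2\rceil$, so that $t=\nu+h$, and let $\Pi=(\nu+1)\cdots(\nu+h)$. By
symmetry, each of the $m'$ terms of $X$ in (\ref{W}) has the form
$$\binom{n'}{\nu+i}=\binom{n'}\nu\,
\frac{(n'-\nu)\cdots(n'-\nu-i+1)}{(\nu+1)\cdots(\nu+i)}\le\binom{n'}\nu,
\qquad0\le i\le h.$$
Therefore $\Pi X=\binom{n'}\nu U$ for an integer $U$ with $1\le U\le m'\Pi$. By
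Legendre's formula, a prime power dividing $\binom{n'}\nu$ is at most $n'$.
Comparing the powers of $2$ on the two sides gives $2^D\,\Pi/V\le n'm'\Pi$. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem2}.}
Put $z=m/\sqrt n$. The assumptions give $n\ge36$ and $49/62\le z^2\le49/36$. By
Fourier inversion,
\begin{equation}\label{four}
W(n,m)=\frac2\pi\int_0^{\pi/2}\cos^nt\,\frac{\sin mt}{\sin t}\,dt
=\frac2\pi\int_0^\infty\frac{\sin zv}v\,H(v)\,dv .
\end{equation}
Here $H(v)=t\cos^nt/\sin t$ for $t=v/\sqrt n<\pi/2$, and $H(v)=0$ otherwise. For
$t<\pi/2$ write $H=e^{-v^2/2}e^L$, where
\begin{equation}\label{L}
L=\log\frac t{\sin t}+n\Big(\log\cos t+\frac{t^2}2\Big).
\end{equation}
The first two coefficients of $e^L$ in powers of $1/n$ are
$$p_1(v)=\frac{v^2}6-\frac{v^4}{12},\qquad
p_2(v)=\frac{v^4}{180}-\frac{v^6}{45}+\frac{p_1(v)^2}2
=\frac{7v^4}{360}-\frac{13v^6}{360}+\frac{v^8}{288}.$$
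We claim that for all $v>0$
\begin{equation}\label{maj}
\Big|e^{v^2/2}H-1-\frac{p_1}n-\frac{p_2}{n^2}\Big|\le
\frac{0.003v^6+0.017v^8+0.0033v^{10}+0.00027v^{12}}{n^3}.
\end{equation}

First let $t\le1$. The functions $\log(t/\sin t)$ and $-\log\cos t$ have
non-negative Taylor coefficients, and at $t=1$ they equal $0.172603\ldots$ and
$0.615626\ldots$. Put $L_2=L-p_1/n$ and $L_3=L_2-(v^4/180-v^6/45)/n^2$. Bounding
the Taylor tails by means of their values at $t=1$, we find
$$-\frac{0.116v^4}n\le L\le\frac{0.173v^2}n\le0.173,$$
$$|L_2|\le\frac{0.006v^4+0.033v^6}{n^2},\qquad
|L_3|\le\frac{0.0004v^6+0.0101v^8}{n^3}.$$
The expression inside the modulus in (\ref{maj}) equals
$$\big(e^L-1-L-\tfrac12L^2\big)+L_3+\tfrac12L_2\,(L+p_1/n).$$
Its first term has modulus at most $(0.0011v^6+0.00027v^{12})/n^3$, and
$\frac12|L+p_1/n|\le(0.17v^2+0.1v^4)/n$. Adding the bounds gives (\ref{maj}).

Now let $t>1$, so that $v^2>n\ge36$ and $\lambda:=v^4/(12n)>3$. Then
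$0\le e^{v^2/2}H\le\pi/2$, $|p_1|/n\le\lambda$ and $|p_2|/n^2\le\lambda^2/2$. So
the left-hand side of (\ref{maj}) is at most
$2.6+\lambda+\lambda^2/2\le0.46\lambda^3\le0.00027v^{12}/n^3$. This proves the
claim.

Let $He_l$ be the Hermite polynomials, defined by
$\varphi^{(l)}=(-1)^lHe_l\,\varphi$. For $l\ge1$,
$$\frac2\pi\int_0^\infty v^{2l-1}e^{-v^2/2}\sin zv\,dv
=2(-1)^{l-1}He_{2l-1}(z)\varphi(z),$$
and $\int_0^\infty v^{2l-1}e^{-v^2/2}dv=2^{l-1}(l-1)!$. Hence (\ref{four}) and
(\ref{maj}) give
$$W(n,m)=2\Phi(z)-1+2\varphi(z)\Big(\frac{q_1(z)}n+\frac{q_2(z)}{n^2}\Big)+R,
\qquad|R|\le\frac2\pi\cdot\frac{3.144}{n^3}<\frac{2.01}{n^3},$$
where
\begin{equation}\label{q}
q_1(z)=\frac{z^3-z}{12},\qquad q_2(z)=-\frac{5z^7-53z^5+33z^3+171z}{1440}.
\end{equation}

It remains to invert $\Psi$. Put $y=n/m^2$, so that $\Psi(y)=2\Phi(z)-1$ and
$\Psi'(y)=-z^3\varphi(z)$. The expansion just obtained says that
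$P_n=\Psi(y)+\Psi'(y)\Delta$, where
$$\Delta=\frac j{6m^2n}+\frac\theta{6m^4},\qquad
\theta=\frac{z^2(5z^6-53z^4+33z^2+171)}{120}-\frac{6m^4R}{z^3\varphi(z)}.$$
The first term of $\theta$ is increasing for $0.79\le z^2\le1.37$, and there it
lies in $[1.09,1.48]$. Since $z^3/\varphi(z)<7.87$ for $z\le7/6$, the second term
has modulus at most $6\cdot2.01\cdot7.87/m^2<1.94$. Thus
$-0.85\le\theta\le3.42$. Also $|j|/n\le(2m-1)/(m-1)^2<2.53/m$, so that
$|\Delta|<0.51\,m^{-3}$.

For $x\ge1/3$ we have $|\Psi''(x)/\Psi'(x)|=|3x^{-1}-x^{-2}|/2\le9/8$. Hence the
increasing function $G(d)=(\Psi(y+d)-\Psi(y))/\Psi'(y)$ satisfies
$|G(d)-d|\le0.6d^2$ for $|d|\le0.01$. In particular
$G(\Delta-\Delta^2)\le\Delta\le G(\Delta+\Delta^2)$. As $G(x_n-y)=\Delta$, we get
$|x_n-y-\Delta|\le\Delta^2$, that is, $|\theta_n-\theta|\le6m^4\Delta^2<0.04$.
Both assertions follow. \qed

\bigskip
\noindent\textbf{Proof of Lemma \ref{lem3}.}
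Put $z=m/\sqrt n$ and $b=\max(z,1)$, so that $b\le2n^{0.03}$. We need an error
term that is small relative to $\varphi(z)$, and so we shift the path of
integration. For $\mathrm{Re}\,\tau>0$ we have
$1/\sinh\tau=2(e^{-\tau}+e^{-3\tau}+\cdots)$. As $S_n-m$ is odd, termwise
integration gives
$$1-\Phi(\sqrt w)=\P\{S_n>m\}
=\frac1{2\pi}\int_{|v|\le\pi\sqrt n/2}
\frac{e^{-m\tau}\cosh^n\tau}{\sqrt n\,\sinh\tau}\,dv,
\qquad\tau=\frac\sigma{\sqrt n},\quad\sigma=b+iv.$$
We have $|\cosh\tau|^2=\cosh^2(b/\sqrt n)-\sin^2(v/\sqrt n)$ and
$\sqrt n\,|\sinh\tau|\ge1$. So the integrand is
$O(e^{b^2/2-zb}e^{-cv^2})=O(\varphi(z)e^{-cv^2})$ for an absolute $c>0$, and the
range $|v|>n^{1/5}$ contributes $O(\varphi(z)n^{-4})$.

For $|v|\le n^{1/5}$ the integrand is $\sigma^{-1}e^{\sigma^2/2-z\sigma}e^L$,
where $L$ is given by (\ref{L}) with $t=i\tau$. Here $|\sigma|\ge1$ and
$|\sigma|^4/n\to0$, so
$$e^L=1+\sum_{l=1}^3\frac{p_l(i\sigma)}{n^l}+O\Big(\frac{|\sigma|^{16}}{n^4}\Big),$$
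with $p_1,p_2$ as before and $p_3$ an even polynomial of degree $12$ without
constant term. Moreover $|e^{\sigma^2/2-z\sigma}|=O(\varphi(z)e^{-v^2/2})$. The
integral $\frac1{2\pi}\int_{\mathbb R}\sigma^{l-1}e^{\sigma^2/2-z\sigma}dv$ equals
$1-\Phi(z)$ for $l=0$ and $He_{l-1}(z)\varphi(z)$ for $l\ge1$. We conclude that
$$\Phi(\sqrt w)=\Phi(z)+\varphi(z)\,\xi,\qquad
\xi=\sum_{l=1}^3\frac{q_l(z)}{n^l}+O\Big(\frac{b^{15}}{n^4}\Big),$$
where $q_l$ is an odd polynomial of degree at most $4l-1$ and $q_1,q_2$ are given
by (\ref{q}).

Put $d=\sqrt w-z$, so that $\xi=\int_0^de^{-zr-r^2/2}dr$. This integrand is of
order $1$ for $|r|\le1/b$, and $\xi=O(b^3/n)=o(1/b)$. Hence $d=O(b^3/n)$, which
proves i).

Taylor expansion gives $\xi=d-\frac z2d^2+\frac{z^2-1}6d^3+O(b^3d^4)$, and by
reversion
$$d=\xi+\frac z2\,\xi^2+\frac{2z^2+1}6\,\xi^3+O(b^3\xi^4)
=\sum_{l=1}^3\frac{r_l(z)}{n^l}+O\Big(\frac{b^{15}}{n^4}\Big).$$
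Each $r_l$ is again odd and of degree at most $4l-1$, with
$$r_1=q_1,\qquad r_2=q_2+\frac z2\,q_1^2=\frac{43z^5-28z^3-171z}{1440}.$$

Now assume $z\ge1/\log n$, so that $b=\tO(z)$ and $w\sim z^2$. The ratio
$\rho:=w/z^2=(1+d/z)^2$ satisfies
\begin{equation}\label{rho}
\rho=1+\frac{z^2-1}{6n}+\frac{24z^4-19z^2-83}{360n^2}+\frac{f(z^2)}{n^3}
+\tO\Big(\frac{w^7}{n^4}\Big)
\end{equation}
for a fixed polynomial $f$ of degree at most $5$. Let $N=m^2/w$. Then $n=N\rho$
and $z^2=w/\rho$, and the explicit part of (\ref{rho}) becomes a function of
$\rho$ whose derivative near $1$ is $\tO(w/n)$. Start from $\rho=1+\tO(w/n)$ and
substitute three times. At each stage the coefficient of $N^{-l}$, $l\ge1$, is a
polynomial in $w$ of degree at most $2l-1$. We arrive at
$$\rho=1+\frac{w-1}{6N}
+\Big(\frac{24w^2-19w-83}{360}-\frac{(2w-1)(w-1)}{36}\Big)\frac1{N^2}
+\frac{g_1(w)}{N^3}+\tO\Big(\frac{w^7}{n^4}\Big)$$
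with $\deg g_1\le5$. The coefficient of $N^{-2}$ equals $g(w)/360$, and
multiplication by $N$ gives ii). \qed

\end{document}
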